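# THE COST OF LIMITED LOOKAHEAD IN A BAYES MODEL OF SEQUENTIAL DESIGN

Claude

*Autonomous unpublished manuscript*

## Introduction

A statistician has $N$ trials to spend on $k$ machines whose probabilities of success have a known a priori distribution, and wants as many successes as possible. Karlin and Johnson [1] (see also [2]) introduced the strategies $T_j$, which at every trial make the choice that would be optimal if only $j$ trials remained. These are now called rolling horizon strategies. $T_1$ is myopic and $T_N$ is optimal. Karlin and Johnson showed by an example that $T_2$ can be worse than $T_1$, and went no further with the hierarchy. We ask how much is lost by looking only $j$ trials ahead, and how far one must look to do nearly as well as possible.

Let $R_N(T_j)$ be the expected loss of $T_j$ against a player who knows the best machine, and let $B_N$ be the least possible loss. For every a priori distribution, $B_n$ is concave in $n$, and we prove that the loss of $T_j$ lies below the tangent at $j$:
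$$R_N(T_j)\le B_j+(N-j)(B_j-B_{j-1}).$$
Our main result is that this bound is asymptotically exact when $k$ is fixed and the distribution is *regular*. This class, defined in §1, contains all positive continuous densities on the closed cube, with dependence allowed, and all products of beta densities with parameters at least 1. With $x=N/j$ and an explicit constant $\kappa$,
$$R_N(T_j)-B_N=\kappa\log j\,\{x-1-\log x+o(1)(x-1)\}$$
as $j\to\infty$, uniformly in $N\ge j$. It follows that, for a regular distribution, $R_N(T_j)/B_N\to1$ if and only if $j$ is of larger order than $N/\log N$.

The closest earlier result is that of Lai [3], who found the leading term of $B_N$, of order $\log^2N$, for smooth distributions. The leading term does not determine the slope $B_j-B_{j-1}$, so we shall need $B_N$ to within $o(\log N)$. It is known that myopic play [4] and optimal discounted play [5, 6] can settle on the wrong machine. General error bounds for rolling horizons [7] rest on discounting or ergodicity, and neither is present here. The effect of lookahead in bandit problems has been studied experimentally, for instance in [8]. We know of no earlier determination of the dependence on $j$.

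In §2 we prove the tangent bound, together with an inequality that limits how much $T_j$ ever experiments. This inequality lets us avoid describing the optimal choices, which are complicated. §3 treats one machine tested against a known standard. §4 uses this to evaluate $B_N$ for regular distributions. §5 contains the main theorem and its counterpart for discounting.

## §1. Formulation of the Problem

Fix $k\ge2$, and let the vector $(\theta_1,\dots,\theta_k)$ of probabilities of success have distribution $F$. Given this vector, the machines carry independent infinite Bernoulli sequences, and the $n$-th use of a machine reveals the $n$-th term of its sequence. Put
$$\sigma_i=\max_{l\ne i}\theta_l,\qquad \Delta_i=(\sigma_i-\theta_i)^+ .$$
Each use of machine $i$ incurs the loss $\Delta_i$. Let $R_N(S)$ be the expected loss of a strategy $S$ in $N$ trials. Minimizing it is the same as maximizing the expected number of successes.

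Let $B_n(F)$ be the minimal loss in $n$ trials, and put $b_n=B_n-B_{n-1}$ and $r_i(F)=E\Delta_i$. For a function $u$ of the distribution, let $M_iu(F)$ be the expected value of $u$ at the a posteriori distribution after one use of machine $i$. Then $B_0=0$ and
$$B_n=\min_i\,(r_i+M_iB_{n-1}).\tag{1}$$

When $n$ trials remain, $T_j$ chooses the least $i$ attaining the minimum in (1) for $\min(j,n)$ trials, evaluated at the current a posteriori distribution. The *unending* $T_j$ plays forever and always uses the minimum for $j$ trials.

For any strategy, finite or unending, let $\nu_i\le\infty$ be the total number of uses of machine $i$. Define
$$C_m=\sum_iE[\Delta_i\min(\nu_i,m)],\qquad W_m=\sum_iE[(\theta_i-\sigma_i)^+;\ \nu_i<m].\tag{2}$$
Thus $C_m$ is the cost of the first $m$ uses of each machine, and $W_m$ measures the damage from abandoning the best machine early.

We call $F$ *regular* if it has a density
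$$h(\theta_1,\dots,\theta_k)\prod_i\theta_i^{\alpha_i}(1-\theta_i)^{\alpha_i'},$$
where $\alpha_i,\alpha_i'\ge0$ and $h$ is continuous and positive on $[0,1]^k$. In that case let $p(\theta,\sigma)$ be the sum over $i$ of the densities of the pairs $(\theta_i,\sigma_i)$. It is continuous on the closed square. Put
$$\kappa=\int_0^1\sigma(1-\sigma)\,p(\sigma,\sigma)\,d\sigma>0.\tag{3}$$
For the uniform distribution, $\kappa=(k-1)/(k+1)$.

## §2. Results Valid for Every A Priori Distribution

We begin with two elementary facts.

**Lemma 1.** For $n\ge1$ and every $i$, we have $M_iB_n\le B_n$ and $0\le b_{n+1}\le b_n$. In particular $B_n\ge nb_n$.

*Proof:* A free observation can be ignored, which gives the first inequality. Now take an optimal strategy for $n$ trials, and let $u\ge0$ be the expected loss at its last trial. Omitting that trial gives $B_{n-1}\le B_n-u$. Using the last machine once more gives $B_{n+1}\le B_n+u$. Hence $b_{n+1}\le u\le b_n$. ∎

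**Lemma 2.** If $i$ is an optimal first choice at $F$ for $j$ trials, then $M_ib_j(F)\le b_j(F)$.

*Proof:* For $j=1$ this is Lemma 1. For $j\ge2$, equation (1) and Lemma 1 give
$$b_j\ge(r_i+M_iB_{j-1})-(r_i+M_iB_{j-2})=M_ib_{j-1}\ge M_ib_j.\qquad∎$$

The first comparison in this proof is familiar from value iteration (Odoni [9]). Concavity is what allows the same index $j$ on both sides.

**Theorem 1.** For every $F$, the expected loss at trial $t$ of the unending $T_j$ tends to a limit $\ell_j$. For $N\ge j$, the increments $R_{N+1}(T_j)-R_N(T_j)$ are at most $b_j$ and decrease to $\ell_j$. Consequently
$$B_j+(N-j)\ell_j\le R_N(T_j)\le B_j+(N-j)b_j\le\frac Nj\,B_N.\tag{4}$$
For each $j$ and $N$ the factor $N/j$ is best possible, even for independent machines.

*Proof:* Let $F_t$ be the a posteriori distribution after $t$ trials of the unending $T_j$. Write $r$ and $M$ for $r_i$ and $M_i$ at the machine it chooses. By (1),
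$$r=(B_j-MB_j)+Mb_j.\tag{5}$$
By Lemmas 1 and 2, $B_j(F_t)$ and $b_j(F_t)$ are nonnegative supermartingales. Hence $Eb_j(F_t)$ decreases to a limit $\ell_j$, and (5) shows that $Er(F_t)\to\ell_j$.

The last $j$ of the $N$ trials are played optimally. Summing (5) therefore gives
$$R_N(T_j)=\sum_{t=0}^{N-j-1}Er(F_t)+EB_j(F_{N-j})=B_j+\sum_{t=1}^{N-j}Eb_j(F_t).\tag{6}$$
This proves the statement about increments. Together with $jb_j\le B_j\le B_N$, it proves (4).

For the last assertion let $\theta_2=1/2$, let $\theta_1$ be 1 with probability $q$ and 0 otherwise, and let any other machines always fail. Using machine 2 throughout $n$ trials costs $nq/2$. Trying machine 1 costs at least $(1-q)/2$, and exactly this much if it is tried first and play is then optimal. So if $q<1/(j+1)$, $T_j$ never tries machine 1, and $R_N(T_j)/B_N\ge Nq/(1-q)$. Let $q\uparrow1/(j+1)$. ∎

If $V_n$ is the maximal expected number of successes, (4) says that $T_j$ earns at least $V_j+(N-j)(V_j-V_{j-1})$. This guarantee depends only on the moments of $F$ of order at most $j$. For $j=1$ it is the guarantee in Theorem 4 of [1].

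The next lemma will give the lower bound on $\ell_j$.

**Lemma 3.** For the unending $T_j$ and every integer $m\ge1$,
$$W_m\le\ell_j,\qquad C_m+j\ell_j\le R_{j+km}(T_j)\le B_j+km\,b_j .$$

*Proof:* The events $\theta_i>\sigma_i$ are disjoint. If $\theta_i>\sigma_i$ and $\nu_i<m$, every sufficiently late trial loses at least $\theta_i-\sigma_i$. Fatou's lemma gives $W_m\le\ell_j$.

Let $e_t=1$ if the machine chosen at trial $t$ has been used fewer than $m$ times before, and $e_t=0$ otherwise. This is known before trial $t$. Since $B_j-MB_j\ge0$, (5) gives
$$C_m=E\sum_{t\ge1}e_t\,r(F_{t-1})\le\sum_{t\ge1}E\,(B_j-MB_j)(F_{t-1})+E\sum_{t\ge1}e_t\,b_j(F_t).$$
The first sum on the right equals $B_j-\lim EB_j(F_t)$. It is at most $B_j-j\ell_j$, because $B_j(F_t)\ge jb_j(F_t)$.

At most $km$ trials have $e_t=1$. The $q$-th of them occurs at a stopping time $t_q\ge q$, possibly infinite. By optional stopping, $E[b_j(F_{t_q});\,t_q<\infty]\le Eb_j(F_q)$. Sum over $q\le km$ and use (6). ∎

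## §3. The Case of One Machine and a Known Standard

From here on $H$ is a large real number, and
$$L=\log H,\qquad \omega=\exp(L^{1/4}),\qquad A=L^{1/8},\qquad m=m(H)=\lceil H/L^2\rceil .$$
Limits refer to $H\to\infty$ and are uniform in the other variables over the stated ranges. A quantity is *negligible* if it is $O(L^{-c})$ for every $c$.

The symbols $P_\theta$ and $E_\theta$ refer to a single Bernoulli sequence with parameter $\theta$. It has $S_n$ successes in $n$ trials, and $x_n=S_n/n$. The Bernoulli Kullback–Leibler divergence satisfies
$$I(x,y)=\int_x^y\frac{t-x}{t(1-t)}\,dt,\qquad 2(x-y)^2\le I(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{7}$$
We use the maximal form of Chernoff's inequality,
$$P_y(x_n\le x\text{ for some }n\ge n_0)\le e^{-n_0I(x,y)}\qquad(x<y),\tag{8}$$
and its counterpart for the upper tail.

Define
$$\zeta(r)=\log r-\tfrac32\log\log r+\tfrac12-\log(4\sqrt\pi)\qquad(r\ge e^4),$$
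and $\zeta(r)=0$ for $r<e^4$. Then $0\le\zeta(r)\le\log^+r$. For $0<\theta<\sigma<1$ write
$$\Delta=\sigma-\theta,\quad v=\sigma(1-\sigma),\quad I=I(\theta,\sigma),\quad\psi=\frac\Delta I\le\frac1{2\Delta},\quad\gamma_H(\theta,\sigma)=\psi\,\zeta(HI).\tag{9}$$

Call $\sigma$ *interior* if $v\ge L^{-3}$. Call the gap $\Delta$ *small* if $\Delta<\omega/\sqrt H$, *large* if $\Delta>1/\omega$, and *medium* otherwise. The integral of $1/\Delta$ is $L^{1/4}$ over large gaps and $L/2-2L^{1/4}$ over medium gaps. Since $\gamma_H\le\log^+(H\Delta^2/v)/(2\Delta)$,
$$\int_0^\sigma\gamma_H\,d\theta\le\log^2(H/v),\tag{10}$$
and for interior $\sigma$ the small gaps contribute $O(L^{1/2})$ to this integral.

If $\sigma$ is interior and $x,y$ lie within $3/\sqrt\omega$ of $\sigma$, then (7) gives
$$I(x,y)=\frac{(x-y)^2}{2v}\,(1+\text{negligible}).\tag{11}$$

A *word* $w$ is a finite sequence of outcomes. For a word of length $n$ and mean $x<\sigma$, put
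$$D=\sigma-x,\qquad z=nI(x,\sigma),\qquad\chi=nI(x,\theta),\qquad\rho=\frac{He^{-z}}{4n\sqrt{\pi z}} .$$
Then $P_\theta(w)=P_x(w)e^{-\chi}$ and $P_\sigma(w)=P_x(w)e^{-z}$. The function $\log P_y(w)$ is concave in $y$, with slope $-nD/v$ at $\sigma$. With (7), this gives
$$\int_\sigma^1(y-\sigma)P_y(w)\,dy\le P_\sigma(w)\Big(\frac v{nD}\Big)^2\le P_\sigma(w)\frac v{nz}.\tag{12}$$
Call $w$ *typical* if $\sqrt{\omega/H}\le D\le1/\sqrt\omega$ and $L^{1/4}/3\le z\le3L$. Its *window* is $J=\{\theta:\chi\le A\}$.

**Lemma 4.** Let $\sigma$ be interior and $w$ typical. Then $\sigma-\theta\sim D$ for $\theta\in J$, and
$$\int_J\chi P_\theta(w)\,d\theta\sim\frac12\int_JP_\theta(w)\,d\theta,\tag{13}$$
$$H\int_\sigma^{\sigma+D}(y-\sigma)P_y(w)\,dy\ \sim\ H\int_\sigma^1(y-\sigma)P_y(w)\,dy\ \sim\ \rho\int_J\psi P_\theta(w)\,d\theta.\tag{14}$$

*Proof:* The function $I(x,\cdot)$ is monotone on each side of $x$, and $A/z\to0$. So (11) shows that on $J$ we have $|\theta-x|=o(D)$, $\psi\sim2v/D$, and $\chi=n(\theta-x)^2/(2v)+o(1)$. Since $A\to\infty$, the Gaussian integrals give (13) and
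$$\int_J\psi P_\theta(w)\,d\theta\sim\frac{2v}D\,P_x(w)\sqrt{2\pi v/n}.$$

For $\sigma\le y\le\sigma+D$ put $t=nD(y-\sigma)/v$. By (11),
$$P_y(w)\sim P_\sigma(w)\exp\{-t-t^2/(4z)\},$$
and the upper limit of $t$ is asymptotic to $2z\to\infty$. So the first expression in (14) is asymptotic to $HP_x(w)e^{-z}(v/nD)^2$. By (12), so is the second. Dividing by the preceding integral and using $nD^2\sim2vz$ gives the factor $\rho$. ∎

For a medium gap write $\zeta=\zeta(HI)$, so that $L^{1/4}\le\zeta\le L$. Put
$$n_-=\lceil\zeta/(2I)\rceil,\qquad n_+=\lceil2\zeta/I\rceil<m.$$
Let $z_n=nI(x_n,\sigma)$ and $\chi_n=nI(x_n,\theta)$. The log likelihood ratio of $\theta$ to $\sigma$ is $Z_n=z_n-\chi_n$. Under $P_\theta$ it is a random walk with drift $I$.

**Lemma 5.** Let $\sigma$ be interior and $\Delta$ medium. There is an event $G$, with $P_\theta(G^c)$ negligible, on which the following hold for all $n_-\le n\le n_+$. We have $x_n-\theta=o(\Delta)$ and $z_n\sim nI$, and the first $n$ outcomes form a typical word whose window contains $\theta$.

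*Proof:* Take
$$G=\Big\{\max_{n\le n_+}|S_n-n\theta|\le\sqrt{Avn_-}\Big\}.$$
We have $n_+\le4n_-$ and $vn_-/A\to\infty$. Bernstein's maximal inequality therefore gives $P_\theta(G^c)\le2e^{-A/9}$ for large $H$. On $G$, $|x_n-\theta|\le\sqrt{Av/n_-}=O(\Delta\sqrt{A/\zeta})=o(\Delta)$. By (11), $z_n\sim nI$ and $\chi_n\le A$. The remaining assertions follow. ∎

We now bound from below the cost of any test. Here $\varphi(t)$ denotes any function obtained from $h\,\theta_i^{\alpha_i}(1-\theta_i)^{\alpha_i'}$ by setting $\theta_i=t$ and fixing the other coordinates. These functions are uniformly bounded. For interior $\sigma$, $\varphi(\sigma)$ exceeds a fixed negative power of $L$, and $\varphi(t)\sim\varphi(\sigma)$ when $|t-\sigma|\le3/\sqrt\omega$.

The proof rewrites the sampling cost by Wald's identity and then minimizes word by word. This idea comes from the theory of tests of power one; see Pollak [10] and Lerche [11].

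**Lemma 6.** For interior $\sigma$ and every stopping time $\tau\le m$,
$$\int_0^\sigma\varphi\,\Delta\,E_\theta\tau\,d\theta+H\int_\sigma^1\varphi(y)(y-\sigma)P_y(\tau<m)\,dy\ \ge\ \int_0^\sigma\varphi\,\gamma_H\,d\theta-o(L).\tag{15}$$

*Proof:* By (10) we may assume that the left side is at most $L^3$. Then there is a constant $c$ such that, for each $0<u\le1/\omega$, some $y\in[\sigma+u,\sigma+2u]$ satisfies
$$P_y(\tau<m)\le\frac{L^c}{Hu^2}.\tag{16}$$
Small gaps contribute $o(L)$ to the right side of (15) and may be ignored.

*Large gaps.* Take $u=\omega^{-2}$. By (7), $I(\theta,y)/I-1=O(L^3/\omega)$. If $E_\theta\tau\le L/I$, then $P_\theta(\tau=m)$ is negligible by Markov's inequality. The information inequality for stopped samples then gives
$$I(\theta,y)E_\theta\tau\ge P_\theta(\tau<m)\log\frac1{P_y(\tau<m)}-\log2\ge L-O(L^{1/4}).$$
So in every case $IE_\theta\tau\ge L-O(L^{1/4})\ge\zeta(HI)-O(L^{1/4})$. Multiply by $\varphi\psi$ and integrate. Over large gaps, the first integral in (15) is at least $\int\varphi\gamma_H\,d\theta-O(L^{1/2})$.

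*Medium gaps.* Take $u=\Delta/L$. Then (16) gives $P_y(\tau<m)\le L^{c+5}e^{-\zeta}$. On $G$, the log likelihood ratio of $\theta$ to $y$ at time $n_-$ is at most $n_-I(x_{n_-},y)\sim\zeta/2$. Hence
$$P_\theta(\tau<n_-)\le P_\theta(G^c)+e^{3\zeta/4}P_y(\tau<m),$$
which is negligible.

Let $K=1$ if $\tau<m$ and the word observed at time $\tau$ is typical and has $\theta$ in its window. Let $K=0$ otherwise. Below, $x,z,\chi,\rho$ refer to that word. For any $\eta=\eta(H)\le1$ tending to 1, we claim that on $G\cap\{\tau\ge n_-\}$,
$$Z_{\min(\tau,n_+)}+K(\eta\rho+\chi-\tfrac12)\ge\zeta-o(1).\tag{17}$$
If $\tau>n_+$, this holds because $Z_{n_+}\sim2\zeta$.

If $\tau\le n_+$, then $K=1$ and the left side is $z+\eta\rho-\frac12$. Put $r=HI(x,\sigma)$ and $z_*=\zeta(r)-\frac12$. Then $z_*=\zeta-\frac12+o(1)$, so (17) holds when $z\ge z_*+1$. Otherwise $z\le\log r$, and
$$\rho=\frac{re^{-z}}{4\sqrt\pi\,z^{3/2}}\ge e^{z_*-z}.$$
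Now (17) follows from $z+\eta e^{z_*-z}\ge z_*+1+\log\eta$.

The left side of (17) is always at least $\inf_nZ_n-\frac12$. Also $P_\theta(\inf_nZ_n<-t)\le e^{-t}$, since $e^{-Z_n}$ is a martingale. By the Schwarz inequality, the exceptional event costs only a negligible amount on taking expectations. Wald's identity gives
$$IE_\theta\tau+\eta E_\theta[K\rho]+E_\theta[K(\chi-\tfrac12)]\ge\zeta-o(1).$$
Multiply by $\varphi\psi$ and integrate over medium gaps. The right side becomes $\int\varphi\gamma_H\,d\theta-o(L)$. The first term on the left becomes the part of the first integral in (15) that comes from medium gaps.

The second term is at most $\eta\sum_w\rho\int_J\varphi\psi P_\theta(w)\,d\theta$, summed over the typical words at which $\tau$ stops before $m$. By (14), we can choose $\eta\to1$ so that this is at most the second term of (15).

For the third term, note that all windows lie in the range $\frac12\sqrt{\omega/H}\le\Delta\le2/\sqrt\omega$. Extending the integration to this range changes the term by $O(AL^{1/4})=o(L)$. It then equals $\sum_w\int_J\varphi\psi(\chi-\frac12)P_\theta(w)\,d\theta$. Since $\varphi\psi$ is asymptotically constant on each window, (13) shows that this is
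$$o(1)\sum_w\int_J\varphi\psi P_\theta(w)\,d\theta=o(L).\qquad∎$$

We next study a test that attains the bound. Put
$$g(t)=\log t-\tfrac12\log\log t-\log(4\sqrt\pi)\qquad(t\ge e^4),$$
and $g(t)=g(e^4)$ for $t<e^4$. Then $g$ is nondecreasing and exceeds 1. Let
$$\beta_n=g(H/n),\qquad\tau(\sigma)=\inf\{n\ge1:\ x_n<\sigma,\ z_n>\beta_n\}.$$
Boundaries of this form are due to Lai [3]. The three terms of $g$ also appear in the boundary found by Chang and Lai [12] for a Wiener process.

**Lemma 7.** Let $0<\theta<\sigma<1$.

(a) In all cases, $E_\theta\tau(\sigma)\le5g(H\Delta^2)/\Delta^2$.

(b) If $\sigma$ is interior, $\Delta E_\theta\tau(\sigma)\le\psi L+O(L^{2/3}\log L)/\Delta$.

(c) If $\sigma$ is interior and $\Delta$ is medium, $IE_\theta\tau(\sigma)\le\zeta-1+o(1)$.

*Proof:* Let $0<\varepsilon<1$ and $0<I'\le I(\theta+\varepsilon\Delta,\sigma)$. If $n>g(HI')/I'$, then $n>1/I'$ and so $\beta_n\le g(HI')<nI'$. The test can continue past such an $n$ only if $x_n>\theta+\varepsilon\Delta$. By (7) and (8),
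$$E_\theta\tau(\sigma)\le1+\frac{g(HI')}{I'}+\frac1{2\varepsilon^2\Delta^2}.\tag{18}$$
Taking $\varepsilon=\frac12$ and $I'=\Delta^2/2$ gives (a).

By (7),
$$I-I(\theta+\varepsilon\Delta,\sigma)=\int_\theta^\sigma\frac{t-\theta}{t(1-t)}\,\min\Big(1,\frac{\varepsilon\Delta}{t-\theta}\Big)\,dt .$$
The first factor increases and the second decreases. By Chebyshev's integral inequality, the integral is at most $I\varepsilon\log(e/\varepsilon)$. Take $\varepsilon=L^{-1/3}$ and $I'=I\{1-\varepsilon\log(e/\varepsilon)\}$ in (18). Since $g(HI')\le L+3\log L$, we obtain (b).

For (c), let $\tau'\ge\tau(\sigma)$ be the first $n\ge n_-$ at which the stopping condition holds. For $n_-\le n\le n_+$, substitution gives
$$\beta_n=\zeta-\tfrac12-\log(nI/\zeta)+o(1).$$
By Lemma 5, $\tau'\sim\zeta/I$ on $G$. On $G$, (11) also gives $z_n=(n\sigma-S_n)^2/(2vn)+o(1)$ in this range, so one trial raises $z_n$ by at most $O(\Delta/v)+o(1)=o(1)$. Since $z_{\tau'-1}\le\beta_{\tau'-1}$, we have on $G$
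$$Z_{\tau'}\le\zeta-\tfrac12-\chi_{\tau'}+o(1),\qquad\chi_{\tau'}=\frac{(S_{\tau'}-\tau'\theta)^2}{2v\tau'}+o(1).$$

Put $n_0=\lceil\zeta/I\rceil$. Then $vn_0\to\infty$, and $\tau'/n_0\to1$ in probability. By Kolmogorov's inequality, $S_{\tau'}-\tau'\theta$ differs from $S_{n_0}-n_0\theta$ by $o(\sqrt{vn_0})$ in probability. By the central limit theorem, $\chi_{\tau'}$ therefore converges in law to half the square of a standard normal variable. This holds along every sequence of admissible parameters, so Fatou's lemma gives $E_\theta[\chi_{\tau'};G]\ge\frac12-o(1)$ uniformly.

The steps of $Z_n$ have mean $I$ and variance $O(I)$, so $E_\theta\max_{n\le n_+}Z_n^2=O(L^2)$. The contribution of $G^c$ is therefore negligible, and Wald's identity gives
$$IE_\theta\min(\tau',n_+)\le\zeta-1+o(1).$$
For $n\ge n_+$ we have $\beta_n\le\zeta\le nI/2$. By (11), $\tau'>n$ then forces $x_n>\theta+\Delta/4$, which has probability at most $e^{-nI/17}$. Summing gives $IE_\theta(\tau'-n_+)^+=o(1)$, and (c) follows. ∎

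**Lemma 8.** Let
$$Q(\sigma)=H\int_\sigma^1(y-\sigma)P_y(\tau(\sigma)<\infty)\,dy .$$
For all $0<\sigma<1$ we have $Q(\sigma)=O(L^{3/2})$, and the range $y>\sigma+1/\omega$ contributes $o(L)$. For interior $\sigma$, $Q(\sigma)\le vL+o(L)$.

*Proof:* Write $Q$ as a sum over the words at which the test stops. We first consider lengths in $[n_0,2n_0]$, using the slicing argument of [13]. Put $\beta=g(H/(2n_0))$ and divide this interval into $\lceil\beta\rceil$ equal parts. The endpoints of each part have ratio at most $1+1/\beta$. By (8), the $P_\sigma$-probability of stopping in a given part is at most $e^{1-\beta}$. By (12), these words contribute to $Q$ at most
$$\frac{H\lceil\beta\rceil e^{1-\beta}}{n_0\beta}=O(L^{1/2}).$$
By (12) again, all words longer than $H$ together contribute at most 1. Thus $Q=O(L^{3/2})$, and words with lengths outside $[\omega^3,H/\omega^3]$ contribute $O(L^{3/4})$.

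If $y>\sigma+1/\omega$, the $P_y$-probability of stopping at a time $n\ge\omega^3$ is at most $e^{-2\omega}=o(1/H)$, by (8). This proves the second assertion.

Now let $\sigma$ be interior and let the test stop at a word of length $n\in[\omega^3,H/\omega^3]$. It did not stop at $n-1$, so either $x_{n-1}\ge\sigma$ or $z_{n-1}\le L$. Hence $D\le1/\omega$ by (7), and $z\le2L$ by (11). Also $z>\beta_n\ge L^{1/4}$ and $D^2\ge vz/n\ge\omega/H$. The word is therefore typical, and
$$\rho\le\sqrt{\log(H/n)/\beta_n}=1+o(1).$$
By (14), all such words together contribute at most
$$(1+o(1))\sum_w\int_J\frac{2v}\Delta P_\theta(w)\,d\theta\le(1+o(1))\int_{1/\sqrt H}^1\frac{2v}\Delta\,d\Delta=(1+o(1))\,vL.\qquad∎$$

## §4. The Minimal Loss for a Regular Distribution

Let $F$ be regular, and define
$$\Gamma(H)=\iint_{\theta<\sigma}p(\theta,\sigma)\,\gamma_H(\theta,\sigma)\,d\theta\,d\sigma .$$
By (10), values of $\sigma$ that are not interior contribute $o(1)$. By (11) and the continuity of $p$,
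$$\iint_{\sigma\text{ interior},\ \Delta\text{ medium}}p\,\psi\,d\theta\,d\sigma=\kappa L+o(L).\tag{19}$$

**Lemma 9.** We have $\Gamma(H)\sim\frac12\kappa L^2$. Uniformly for $x$ in compact subsets of $(0,\infty)$,
$$\Gamma(xH)-\Gamma(H)=\kappa L\log x+o(L).$$

*Proof:* For interior $\sigma$ and medium gaps, $\gamma_H\sim(2v/\Delta)\log(H\Delta^2)$. Its integral in $\Delta$ is asymptotic to $vL^2/2$. The other gaps contribute $O(L^{5/4})$. This proves the first assertion.

For interior $\sigma$ and medium gaps, $\zeta(xHI)-\zeta(HI)=\log x+o(1)$, and (19) applies. Elsewhere this difference is bounded, and it vanishes unless $\Delta$ exceeds a constant multiple of $\sqrt{v/H}$. The remaining pairs therefore contribute $O(L^{1/4})$. ∎

**Theorem 2.** Let $F$ be regular.

(a) Uniformly over all strategies, $C_m+HW_m\ge\Gamma(H)-o(L)$, where $m=m(H)$.

(b) For each $H$ there is an unending strategy with $C_H\le\Gamma(H)+o(L)$.

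(c) $B_N=\Gamma(N)+o(\log N)$.

*Proof:* (a) Fix $i$. Condition on the other $\theta_l$, on the entire outcome sequences of the other machines, and on any randomization. Then $\min(\nu_i,m)$ is a stopping time for the sequence of machine $i$. The a priori density is $\varphi(\theta_i)$ times a bounded factor that does not involve $\theta_i$. Apply Lemma 6 whenever $\sigma_i$ is interior, integrate over the conditioning variables, and sum over $i$.

(b) We use Lai's upper confidence rule [3] with the boundary $\beta_n$. An unused machine has index 1. A machine with mean $x$ after $n$ uses has index $\max\{u\in[x,1]:nI(x,u)\le\beta_n\}$. A machine of largest index is always played.

Condition on all the parameters, and suppose that $\theta_i=\theta<\sigma_i=y$. In this part, $\Delta$, $\psi$ and $\gamma_H$ refer to the pair $(\theta,y)$. Let $\tau_i$ be the test of §3 applied to machine $i$. Let $\lambda$ be the infimum of the index of the best machine over its entire outcome sequence. Then $\lambda$ is independent of $\tau_i$, and
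$$P(\lambda<\sigma)=P_y(\tau(\sigma)<\infty).$$
Machine $i$ is never played while its index is below $\lambda$. Hence $\nu_i\le\tau_i(\sigma)$ whenever $\sigma\le\lambda$.

Fix $0<\varepsilon<\frac12$, and put $\sigma'=y-L^{-4}\Delta$ and $\sigma''=\theta+\varepsilon\Delta$. We have the two bounds
$$\min(\nu_i,H)\le\min(\tau_i(\sigma''),H)+H1_{\{\lambda<\sigma''\}},\tag{20}$$
$$\min(\nu_i,H)\le\tau_i(\sigma')+\min(\tau_i(\sigma''),H)1_{\{\lambda<\sigma'\}}+H1_{\{\lambda<\sigma''\}}.\tag{21}$$
Use (20) if $\Delta<2\omega/\sqrt H$ or $y(1-y)<L^{-2}$, and use (21) otherwise. To bound $C_H$, we take expectations, multiply by $\Delta\,p(\theta,y)$ and integrate. We treat the terms in turn.

*The common last term.* Change variables from $\theta$ to $\sigma''$. Then $\Delta\,d\theta=(1-\varepsilon)^{-2}(y-\sigma'')\,d\sigma''$. When $y-\sigma''\le1/\omega$, we have $p(\theta,y)=p(\sigma'',\sigma'')+o(1)$. By Lemma 8, the total contribution is at most
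$$(1-\varepsilon)^{-2}\kappa L+o(L).$$

*The first term of (20).* By Lemma 7(a),
$$\Delta E_\theta\min(\tau(\sigma''),H)\le\min\Big(H\Delta,\ \frac{5g(H\Delta^2)}{\varepsilon^2\Delta}\Big).$$
For fixed $\varepsilon$, the integral of this is $O(L^{1/2})$ over $\Delta<2\omega/\sqrt H$, and $O(L^2)$ over all $\Delta$. The set $y(1-y)<L^{-2}$ has measure $O(L^{-2})$. So this term contributes $o(L)$.

*The middle term of (21).* Here $y-\sigma'\ge u$, where $u=L^{-4}\omega/\sqrt H$. By Lemma 8,
$$\int_0^1P_y(\lambda<y-u)\,dy\le\frac2{Hu^2}\int_0^1Q(\sigma)\,d\sigma$$
is negligible. It remains so after multiplication by the bound $O(L^2)$ just obtained.

*The first term of (21).* Here $\sigma'$ is interior, and (7) gives $I(\theta,\sigma')=(1+O(L^{-2}))I(\theta,y)$. If $\Delta\le1/\omega$, then $\sigma'-\theta$ is medium, and Lemma 7(c) gives
$$\Delta E_\theta\tau(\sigma')\le\gamma_H-(1-o(1))\psi .$$
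If $\Delta>1/\omega$, then $\gamma_H\ge\psi\,(L-O(L^{1/4}))$, and Lemma 7(b) gives
$$\Delta E_\theta\tau(\sigma')\le\gamma_H+O(L^{2/3}\log L)/\Delta .$$
This last error integrates to $O(L^{11/12}\log L)$. The estimate (19) is unaffected by the slightly smaller range now in use. So this term contributes at most $\Gamma(H)-\kappa L+o(L)$.

Adding the four contributions,
$$C_H\le\Gamma(H)+\{(1-\varepsilon)^{-2}-1\}\kappa L+o(L).$$
The strategy does not depend on $\varepsilon$, so we may let $\varepsilon\to0$.

(c) The upper bound follows from (b) with $H=N$. For the lower bound put $H=N-k\,m(N)$ and $m=m(H)\le m(N)$. In $N$ trials, at least $H$ trials are not among the first $m$ uses of their machine. If $\theta_i>\sigma_i$ and $\nu_i<m$, each of these loses at least $\theta_i-\sigma_i$. Hence every strategy has $R_N\ge C_m+HW_m$. Since $H/N\to1$, part (a) and Lemma 9 complete the proof. ∎

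## §5. The Cost of Looking $j$ Trials Ahead

**Theorem 3.** Let $k$ be fixed and $F$ regular. As $j\to\infty$,
$$\ell_j\sim b_j\sim\kappa\,\frac{\log j}j.\tag{22}$$
Uniformly in $N\ge j$, with $x=N/j$,
$$R_N(T_j)=B_j+(\kappa+o(1))(x-1)\log j,\tag{23}$$
$$R_N(T_j)-B_N=\kappa\log j\,\{x-1-\log x+o(1)(x-1)\}.\tag{24}$$

*Proof:* Fix $0<s<1$ and put $n=\lfloor sj\rfloor$. By concavity, Theorem 2(c) and Lemma 9,
$$(j-n)b_j\le B_j-B_n=\kappa\log(1/s)\log j+o(\log j).$$
Letting $s\uparrow1$ gives $\limsup jb_j/\log j\le\kappa$.

Next fix $s>1$, and put $H=sj$ and $m=m(H)$. Apply Theorem 2(a) and Lemma 3 to the unending $T_j$:
$$\Gamma(H)-o(\log j)\le C_m+HW_m\le B_j+km\,b_j+(H-j)\ell_j .$$
Here $km\,b_j=o(1)$ by the bound just proved, and $B_j=\Gamma(j)+o(\log j)$. By Lemma 9,
$$(s-1)\,j\ell_j\ge\kappa\log s\,\log j-o(\log j).$$
Letting $s\downarrow1$ gives $\liminf j\ell_j/\log j\ge\kappa$. Since $\ell_j\le b_j$, (22) follows. Then (4) gives (23).

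Summing (22) for $b_{j+1},\dots,b_N$ gives
$$B_N-B_j=(\kappa+o(1))\big(\log x\,\log j+\tfrac12\log^2x\big).$$
Subtract this from (23). Both $\log x$ and $\log^2x$ are at most $x-1$, so (24) follows. ∎

For example, with two independent uniform machines and $j=N/2$, the loss in excess of the optimum is asymptotic to $\frac13(1-\log2)\log N$.

**Corollary 1.** Let $F$ be regular and $1\le j=j(N)\le N$. Then $R_N(T_j)/B_N\to1$ if and only if $j\log N/N\to\infty$.

*Proof:* We have $B_N\sim\frac12\kappa\log^2N$, so sufficiency follows from (24).

Conversely, suppose that $j\le cN/\log N$ along a subsequence. If $j\to\infty$ along it, (24) shows that the excess loss is asymptotic to $\kappa N\log j/j$. This is at least $(\kappa/c+o(1))\log^2N$.

It remains to treat a fixed $j$, and by (4) it suffices to show that $\ell_j>0$. Suppose $\ell_j=0$. Then $W_m=0$ for every integer $m$. Condition as in Theorem 2(a). The event $\nu_i<m$ then depends on finitely many outcomes of machine $i$. It has probability zero for almost every $\theta_i\in(\sigma_i,1)$, so it is empty. Therefore $C_m=m\sum_iE\Delta_i$. But Lemma 3 and Theorem 1 give $C_m\le R_{j+km}(T_j)=o(m)$, a contradiction. ∎

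The example in [1] shows that the $T_j$ need not improve at each step. For a regular distribution they do eventually improve whenever the lookahead grows by a fixed proportion.

**Corollary 2.** Let $F$ be regular and $\delta>0$. There is an $n_0$ such that $R_N(T_j)<R_N(T_n)$ whenever $n\ge n_0$ and $(1+\delta)n\le j\le N$.

*Proof:* For large $n$, (24) gives $R_j(T_n)>B_j$. Also (22) and Lemma 1 give $\ell_n>b_j$. By Theorem 1,
$$R_N(T_n)\ge R_j(T_n)+(N-j)\ell_n>B_j+(N-j)b_j\ge R_N(T_j).\qquad∎$$

Finally, the same argument measures the cost of the incomplete learning described in [5, 6]. For a regular distribution, discounting by $1-1/j$ and looking $j$ trials ahead have asymptotically the same permanent loss.

**Theorem 4.** Let $F$ be regular, and weight the loss at trial $t$ by $(1-1/H)^{t-1}$. Under a stationary optimal strategy, the undiscounted expected loss at trial $t$ tends to a limit $\ell(H)$, and $\ell(H)\sim\kappa\log H/H$ as $H\to\infty$.

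*Proof:* Let $\tilde B$ be the minimal discounted loss, and put $\tilde b=\tilde B/H$. As in Lemma 1, $M_i\tilde B\le\tilde B$. At the chosen machine the optimality equation reads
$$r=(\tilde B-M\tilde B)+M\tilde b .$$
This is (5) with $\tilde B,\tilde b$ in place of $B_j,b_j$. The proofs of Theorem 1 and Lemma 3, with $H$ in place of $j$, show that $\ell(H)$ exists and that
$$W_m\le\ell(H),\qquad C_m+H\ell(H)\le\tilde B+km\,\tilde b .$$
The discounted number of uses of machine $i$ never exceeds $\min(\nu_i,H)$. So Theorem 2(b) gives $\tilde B\le\Gamma(H)+o(L)$.

For fixed $s>0$ take $m=m(sH)$, so that $km\,\tilde b=O(1)$. Theorem 2(a) at $sH$ and Lemma 9 give
$$(s-1)H\ell(H)\ge\kappa L\log s-o(L).$$
Let $s$ tend to 1 from above and from below. ∎
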